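# Learning Across Many Games: Learned Analogies and Generic Non-Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the mean dynamics of Mengel's model, in which two agents learn by reinforcement how to partition a set of games and how to play them. Throughout, noise vanishes, and noise on partitions exceeds noise on actions by at least a factor that depends only on the number of actions. When every action is dominant often enough to be worth its reasoning cost, we determine the distribution of partitions at every limit of restpoints, with an error that is small outside a bounded number of games. The resulting similarity between two games depends only on how the agent plays them, so games with opposite incentives are learned together. As a consequence, for an open and dense set of distributions of games, every restpoint is unstable and play almost never converges once games are numerous and individually rare and reasoning costs are small. This is so even for 2×2 games. Among classes of 2×2 games defined by their stakes, the failure is avoided exactly when the players' stakes have the same ratio in all conflicts.

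JEL Classification: C72, C73, D83.

Keywords: Learning, Analogies, Similarity, Replicator Dynamics.

## 1 Introduction

People face far more strategic situations than they can think about separately. Mengel (2008) proposed a model in which they sort games into analogy classes, pay for each class, and learn classes and actions by the same reinforcement rule. No measure of similarity is supplied. The model is meant to tell us which games agents come to treat alike, and what they then play.

The answers in that paper concern examples with two or three games, together with some general restrictions on stable partitions. Two questions remain for the case that motivates the model, where games are many. What similarity measure does learning produce? And does the process converge?

We answer both for the mean dynamics, with vanishing noise and a lower bound on the ratio of partition noise to action noise. The bound does not depend on the number of games.

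- **Learning produces an explicit similarity measure.** Suppose each action is dominant often enough to be worth its cost. At any limit of restpoints an agent behaves approximately as if she drew one number $u\in(0,1)$, and then assigned each game at random to one of her leading actions in that game. The number $u$ determines how many actions count as leading. The error is small for all but a bounded number of games (Theorem 1).
- **With many games, learning generically fails to converge.** For an open and dense set of distributions of games, every restpoint is unstable once games are individually rare and reasoning costs are small. Play then fails to converge from almost every initial state (Theorem 2).
- **Strict equilibria and zero-sum games can be learned together.** For small costs, any combination of strict equilibria and regular equilibria of zero-sum games is approximately played at a stable point (Theorem 3).
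- **For 2×2 games the dividing line is exact.** In a class of games defined by their stakes, either all conflicts have the same ratio of stakes and Theorem 3 applies, or the conclusion of Theorem 2 holds within the class (Theorem 4).

To see how the first result leads to the second, think of two colleagues who choose high or low effort on many tasks. On some tasks the first wants to match the second, who wants to differ. On other tasks the roles are reversed. Each task is a simple conflict that they could learn in isolation. But learned similarity responds only to behavior, so tasks of both kinds are adjusted together. If the colleague who wants to match always cares more, the average task is a coordination game, and its mixed equilibrium repels.

Section 2 presents the model and Section 3 the results. Section 4 discusses an extension and the limits of the analysis. Section 5 reviews related literature and Section 6 concludes. Proofs are in the appendices.

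## 2 The Model

### 2.1 Games, Partitions, Payoffs

Player $i=1,2$ has an action set $A_i$ with $M_i\ge2$ elements, and $M=\max\{M_1,M_2\}$. A game $\gamma=(P,Q)$ is a pair of $M_1\times M_2$ payoff matrices.

An *environment* is a list of games $\gamma_j$, $j\in\Gamma=\{1,\dots,J\}$, with frequencies $f_j>0$ that sum to one. Two games on the list may have equal payoffs. We write $\pi^i_j$ for player $i$'s payoff in $\gamma_j$.

An *analogy class* is a nonempty set $g\subseteq\Gamma$. There are $L$ partitions $G$ of $\Gamma$. Holding $G$ costs $\Xi(|G|)$, where $\Xi$ is strictly increasing and $0\le\Xi<\xi$.

A *plan* is a map $s:\Gamma\to A_i$, and $G_s$ is the partition into its level sets.

We call an equilibrium *regular* if unused actions are strictly inferior, the two supports have equal size, and $P$ and $Q$ are nondegenerate bilinear forms on the sum-zero vectors carried by the supports. A game is regular if all its equilibria are. Regular games have finitely many equilibria and form an open and dense set (Harsanyi, 1973).

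### 2.2 Learning

We omit the player index where possible. A player holds partition $G$ with probability $q_G$ and uses the mixed action $p_g$ in class $g$. She therefore holds class $g$ with probability $\rho_g=\sum_{G\ni g}q_G$, and her *play* in game $j$ is $\sigma_j=\sum_{g\ni j}\rho_gp_g$. Define

$$u_g(a)=\sum_{j\in g}f_j\pi^i_j(a,\sigma_j^{-i}),\qquad V_G=\sum_{g\in G}u_g(p_g)-\Xi(|G|),\qquad V=\sum_Gq_GV_G .$$

The mean dynamics of reinforcement learning, equations (5)–(6) in Mengel (2008), are

$$\dot p_{ga}=\rho_g\,p_{ga}\,[u_g(a)-u_g(p_g)]+\varepsilon(1-M_ip_{ga}),\tag{1}$$

$$\dot q_G=q_G\,[V_G-V]+\lambda\varepsilon(1-Lq_G).\tag{2}$$

As in that paper, $\varepsilon\to0$ while the environment, the costs and $\lambda$ stay fixed. We add one assumption, which is maintained throughout.

**Assumption A.** $\lambda\ge2(M+1)^2$.

It ensures that unused partitions are tried often enough for their merits to be discovered.

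A *limit restpoint* is a limit of restpoints of (1)–(2) along a sequence $\varepsilon\to0$. A restpoint is *linearly unstable* if its Jacobian has an eigenvalue with positive real part. Total variation distance is denoted by $\mathrm{TV}$.

## 3 Results

### 3.1 Partitions

We begin with a benchmark that holds in every environment.

**Proposition 1.** *At a limit restpoint, a player's expected reasoning cost is the minimum of $E\,\Xi(|G_s|)$ over all random plans $s$ with marginals $\sigma_1,\dots,\sigma_J$. In particular, if $J=2$ she distinguishes the two games with probability $\mathrm{TV}(\sigma_1,\sigma_2)$.*

**Proof.** Appendix A. ■

With many games this says little, because every action is typically needed somewhere and all sensible plans then cost the same. To make this precise, let

$$m_a(\gamma)=\max\Big\{0,\ \min_{b\ne a,\ a'\in A_{-i}}\big[\pi^i(a,a')-\pi^i(b,a')\big]\Big\}$$

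be the margin by which $a\in A_i$ is dominant in $\gamma$. An environment is *rich* if $\sum_jf_jm_a(\gamma_j)\ge\xi$ for every action $a$ of either player.

In a rich environment costs leave the partitions largely undetermined, and it is learning that selects among them. For a mixed action $\sigma$ and $u\in(0,1)$ define

$$\theta_a(\sigma)=\sum_b\max\{\sigma_b-\sigma_a,0\},\qquad B_\sigma(u)=\{a:\theta_a(\sigma)\le u\}.$$

Let $\nu_\sigma(u)$ be the uniform distribution on $B_\sigma(u)$. The set $B_\sigma(u)$ consists of the most likely actions and grows with $u$.

If the probabilities are ranked as $\sigma_{(1)}\ge\sigma_{(2)}\ge\dots$, with $\sigma_{(M_i+1)}=0$, then $B_\sigma(u)$ is the set of the top $k$ actions on an interval of length $k(\sigma_{(k)}-\sigma_{(k+1)})$. Hence $\int_0^1\nu_\sigma(u)\,du=\sigma$.

**Theorem 1.** *Consider any limit restpoint of a rich environment, and either player.*

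*(i) A Nash equilibrium is played in every game. Every partition in use has $M_i$ classes, which play distinct pure actions. Thus $q$ is the distribution of a random plan $s$.*

*(ii) There are numbers $d_j\ge0$ with $\sum_jd_j^2\le(30M)^2$ such that, for every $S\subseteq\Gamma$,*

$$\mathrm{TV}\Big(\text{law of }(s_j)_{j\in S},\ \int_0^1\bigotimes_{j\in S}\nu_{\sigma_j}(u)\,du\Big)\le\sum_{j\in S}d_j .$$

**Proof.** Appendix B. ■

The bound does not involve the number of games, their payoffs, their frequencies or the costs. At most $(30M/\delta)^2$ games have $d_j>\delta$.

In particular, two different games $j$ and $h$ share a class with probability within $d_j+d_h$ of

$$\operatorname{sim}(\sigma_j,\sigma_h)=\int_0^1\frac{|B_{\sigma_j}(u)\cap B_{\sigma_h}(u)|}{|B_{\sigma_j}(u)|\,|B_{\sigma_h}(u)|}\,du .$$

This is the similarity measure that agents learn. If there are two actions and the first is played with probabilities $x$ and $y$, it equals

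$$\tfrac12\pm\tfrac12\min\{|2x-1|,|2y-1|\},$$

with a plus sign when the two games have the same more likely action.

The intuition is as follows. Reinforcement with constant noise makes the probability of a partition roughly inversely proportional to its payoff shortfall. Such a distribution is a mixture of logit rules with a common random precision. At a typical precision only a bounded number of games are played with intermediate sharpness. In each of the others, an action is either excluded or treated as tied for best. The variable $u$ records the quantile of the precision.

### 3.2 An Example

Let $D=\operatorname{diag}(1,2)$ and consider

$$\gamma'=(2D,-D),\qquad\gamma''=(-D,2D).$$

In the unique equilibrium of either game both players use $(2/3,1/3)$. This equilibrium is stable when the game is learned alone.

Now take many copies of each game, with total frequency $w/2$ for each kind, where $0<w<1$. Divide the remaining frequency equally between copies of two further games, in which the first and the second action, respectively, is strictly dominant for both players.

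By Theorem 1, an agent approximately chooses the first action in all the conflict games when $u<1/3$, and randomizes evenly in each of them otherwise. Shifting weight between these two modes moves her play in all conflict games at once. The incentive to shift is that of the average game $(D,D)/2$, a coordination game. We will show that this gives the Jacobian an eigenvalue close to $w/12$.

### 3.3 Failure of Convergence

We now show that the example is typical. Equip distributions of games with finite second moments with the Wasserstein distance $W_2$. The distribution of an environment is $\sum_jf_j\delta_{\gamma_j}$.

**Definition.** A distribution $\mu$ is *unlearnable* if there is $\delta>0$ with the following property. Take any environment whose distribution is within $\delta$ of $\mu$ and which has $\max_jf_j<\delta$. Take any costs with $\xi<\delta$ and any $\lambda$ satisfying Assumption A. Then, for all sufficiently small $\varepsilon$, every restpoint is linearly unstable, and play $(\sigma_j(t))_{j\in\Gamma}$ fails to converge from Lebesgue almost every initial state.

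The conditions on the environment hold almost surely for a large enough independent sample from $\mu$ with equal frequencies.

Theorem 1 yields a criterion. For strategy profiles $\sigma,\tau$ let $k(\sigma,\tau)$ be the block diagonal matrix with blocks

$$k^i(\sigma,\tau)=\int_0^1\nu_{\sigma^i}(u)\,\nu_{\tau^i}(u)^\top du-\sigma^i(\tau^i)^\top,\qquad i=1,2 .$$

Let $N(\gamma)=\begin{pmatrix}0&P\\Q^\top&0\end{pmatrix}$. A *selection* for $\mu$ is a distribution $\eta$ of pairs $(\gamma,\sigma)$ such that $\gamma$ has law $\mu$ and $\sigma$ is almost surely an equilibrium of $\gamma$. It defines a Hilbert–Schmidt operator on $L^2(\eta;\mathbb C^{M_1+M_2})$ by

$$(T_\eta v)(\gamma,\sigma)=\int k(\sigma,\tau)\,N(\gamma')\,v(\gamma',\tau)\,d\eta(\gamma',\tau).$$

**Proposition 2.** *Suppose that $\int m_a\,d\mu>0$ for every action of either player, and that $T_\eta$ has an eigenvalue with positive real part for every selection $\eta$. Then $\mu$ is unlearnable. This applies to the example of Section 3.2.*

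**Proof.** Appendix C. ■

**Theorem 2.** *For any $M_1,M_2\ge2$, the unlearnable distributions are open and dense among the distributions of $M_1\times M_2$ games.*

**Proof.** Appendix C. ■

Every restpoint is covered, whichever equilibrium it assigns to each game. For 2×2 games the failure is due entirely to learning across games, since each regular 2×2 game has a stable restpoint in isolation. That fact is the case $J=1$ of the next result.

### 3.4 What Can Be Learned

Call a game *zero-sum at rate* $c>0$ if the entries of $P+cQ$ are the sum of a row term and a column term.

**Theorem 3.** *Let $\hat\sigma_j$ be a regular equilibrium of $\gamma_j$ for each $j$. Suppose there is $c>0$ such that, for each $j$, either $\hat\sigma_j$ is strict or $\gamma_j$ is zero-sum at rate $c$. Then, for every $\delta>0$ and all sufficiently small $\xi$ and $\varepsilon$, there is an asymptotically stable restpoint whose play is within $\delta$ of $\hat\sigma$. At this point the strict equilibria are played with probability $1-O(\varepsilon)$.*

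**Proof.** Appendix D. ■

So Theorem 1 does describe stable behavior in arbitrarily large environments.

Theorem 3 also bears on a central conclusion of Mengel (2008). Her Claim 1 and Proposition 3(ii) assert that a single conflict game can destabilize strict equilibria at arbitrarily small costs. A 2×2 conflict game is zero-sum at some rate, so these assertions fail under Assumption A. We make no claim for smaller $\lambda$.

For 2×2 games the two theorems fit together exactly. Define the *stakes* of a game by

$$a=P_{11}-P_{12}-P_{21}+P_{22},\qquad b=Q_{11}-Q_{12}-Q_{21}+Q_{22}.$$

Stakes do not change when a player receives a bonus for one of her own actions. Call $(a,b)$ a *conflict* if $ab<0$. Given a nonempty Borel set $\mathcal S$ of pairs with $ab\neq0$, let $\mathcal K(\mathcal S)$ be the class of all 2×2 games with stakes in $\mathcal S$.

**Theorem 4.**

*(i) If $a/b$ is the same for all conflicts in $\mathcal S$, then every environment of regular games from $\mathcal K(\mathcal S)$ has an asymptotically stable restpoint for all sufficiently small $\xi$ and $\varepsilon$.*

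*(ii) Otherwise, the unlearnable distributions are open and dense among the distributions on $\mathcal K(\mathcal S)$.*

**Proof.** Appendices C and D. ■

An arbitrarily small variation in the ratio of stakes is enough for case (ii).

## 4 Extensions and Discussion

### 4.1 Other Learning Models

The main results do not rest on the two-level structure of classes and actions, or on reasoning costs. Suppose that players reinforce entire plans at no cost:

$$\dot q_s=q_s\,[V_s-V]+\varepsilon(1-M_i^Jq_s),\qquad V_s=\sum_jf_j\pi^i_j(s_j,\sigma_j^{-i}),\quad V=\sum_sq_sV_s.\tag{3}$$

This is the standard replicator dynamics with uniform mutation, applied to a game with a publicly observed state.

**Proposition 3.** *Under (3), every limit restpoint of every environment induces Nash play and satisfies Theorem 1(ii). Theorem 2 also holds for (3), with no conditions on $\xi$ or $\lambda$.*

**Proof.** Appendix D. ■

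The form of the noise does matter. Logit choice among costless plans, at a fixed precision, is independent across games and creates no such coupling.

### 4.2 Limits of the Analysis

Our results concern the mean dynamics, and noise is sent to zero before the number of games grows. Genericity is topological. We have not determined whether, for example, the distribution with independent normal payoffs is unlearnable. Nor do we describe the size or the time average of the fluctuations that replace convergence.

## 5 Related Literature

The closest work is Mengel (2008), from which we take the model. It argues that stable partitions have at most as many classes as there are actions, and that games with disjoint equilibrium supports are distinguished. It also notes that convergence can fail. Theorem 1 gives the distribution of partitions, and Theorem 2 shows that failure is generic with many games.

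Similarity is exogenous in Gilboa and Schmeidler (1995), LiCalzi (1995) and Steiner and Stewart (2008), as are the analogy classes in Jehiel (2005). Jehiel and Weber make classes endogenous by requiring that they cluster the opponent's behavior well. Here similarity is derived from reinforcement and depends on the agent's own behavior.

Hopkins (2002) and Hofbauer and Hopkins (2005) study perturbed learning in a single game, including stability in rescaled zero-sum games. The Lyapunov argument for Theorem 3 follows that tradition. So and Ma (2025) and Du (2026) ask which equilibria of a single game are stable for all, or for some, dynamics in a broad class. Galla and Farmer (2013) find non-convergence in games with many actions. In our setting two actions suffice.

Stationary weights that are inversely proportional to a fitness shortfall appear in Kingman's (1978) model of selection and mutation. The decomposition of a distribution into uniform distributions on nested sets is used by Dubois and Prade (1983). To our knowledge, its emergence from learning is new.

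## 6 Conclusions

Under the assumptions of this paper, reinforcement across many games generates a definite similarity measure. Up to a small error, one random variable governs an agent's classification of nearly all games, and each game enters only through her equilibrium strategy in it. The resulting analogies ignore why an action is played. This is harmless when equilibria are strict or conflicts are zero-sum at a common rate, but generically it prevents convergence. What agents play in the long run in that case is an open question.

## References

Benaïm, M. (1999), Dynamics of Stochastic Approximation Algorithms, *Séminaire de Probabilités* XXXIII, 1–68.

Du, S. (2026), A Note on Learnable Nash Equilibrium, arXiv:2606.22701.

Dubois, D. and H. Prade (1983), Unfair Coins and Necessity Measures, *Fuzzy Sets and Systems* 10, 15–20.

Galla, T. and J.D. Farmer (2013), Complex Dynamics in Learning Complicated Games, *PNAS* 110, 1232–1236.

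Gilboa, I. and D. Schmeidler (1995), Case-Based Decision Theory, *Quarterly Journal of Economics* 110, 605–639.

Harsanyi, J. (1973), Oddness of the Number of Equilibrium Points: A New Proof, *International Journal of Game Theory* 2, 235–250.

Hofbauer, J. and E. Hopkins (2005), Learning in Perturbed Asymmetric Games, *Games and Economic Behavior* 52, 133–152.

Hopkins, E. (2002), Two Competing Models of How People Learn in Games, *Econometrica* 70, 2141–2166.

Jehiel, P. (2005), Analogy-Based Expectation Equilibrium, *Journal of Economic Theory* 123, 81–104.

Jehiel, P. and G. Weber, Endogenous Clustering and Analogy-Based Expectation Equilibrium, working paper.

Kingman, J.F.C. (1978), A Simple Model for the Balance between Selection and Mutation, *Journal of Applied Probability* 15, 1–12.

LiCalzi, M. (1995), Fictitious Play by Cases, *Games and Economic Behavior* 11, 64–89.

McLennan, A. (2018), *Advanced Fixed Point Theory for Economics*, Springer.

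Mengel, F. (2008), Learning Across Games, working paper, August. Published in revised form in *Games and Economic Behavior* 74 (2012), 601–619. We use the numbering of the 2008 version.

Shub, M. (1987), *Global Stability of Dynamical Systems*, Springer.

Simon, B. (2005), *Trace Ideals and Their Applications*, 2nd ed., AMS.

So, G. and Y.-A. Ma (2025), Learnable Mixed Nash Equilibria are Collectively Rational, arXiv:2510.14907.

Steiner, J. and C. Stewart (2008), Contagion through Learning, *Theoretical Economics* 3, 431–458.

## A Appendix: Restpoints

Fix a player and any play of her opponent, and let

$$W(q,p)=V+\varepsilon\Big(\lambda\sum_G\log q_G+\sum_{g,a}\log p_{ga}\Big).$$

On each simplex, with coordinates $y$, equations (1)–(2) read $\dot y_a=y_a(\partial_aW-\sum_by_b\partial_bW)$. So the player's state $x=(q,p)$ follows $\dot x=H(x)\nabla W$, where $H$ is symmetric and positive definite on the tangent space at interior points. At the boundary the field points inward.

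Call a critical point of $W$ a *response*. The restpoints are exactly the pairs of mutual responses. Define

$$\bar V_G=\sum_{g\in G}\max_au_g(a)-\Xi(|G|),\qquad V^*=\max_G\bar V_G,\qquad D_G=\frac{V+\lambda\varepsilon L-\bar V_G}{\lambda\varepsilon}.$$

**Lemma 1.** *At a response, $q_GD_G\le1$ for all $G$, and $q_GD_G\ge1/2$ if $|G|\le M+2$. Moreover $V\ge V^*-\lambda\varepsilon L$.*

**Proof.** Setting (1) to zero gives

$$\rho_g[u_g(a)-u_g(p_g)]=\varepsilon(M_i-1/p_{ga})\le\varepsilon(M-1).$$

Since $\rho_g\ge q_G$ for $g\in G$, we get $0\le\bar V_G-V_G\le|G|(M-1)\varepsilon/q_G$. Setting (2) to zero gives $V+\lambda\varepsilon L-V_G=\lambda\varepsilon/q_G$. Hence

$$1-|G|(M-1)/\lambda\le q_GD_G\le1,$$

and Assumption A gives the first two claims.

Merging classes with a common optimal action lowers the cost, so $V^*$ is attained with $|G|\le M$. For that partition $D_G>0$, which is the last claim. ■

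Put $z_{ga}=\rho_gp_{ga}$. For a tangent vector $\Delta$ at an interior state, let

$$\|\Delta\|^2=\sum_G(\Delta q_G/q_G)^2+\sum_{g,a}(\Delta z_{ga}/z_{ga})^2.$$

**Lemma 2.** *At a response, $W''(\Delta,\Delta)\le-\varepsilon\|\Delta\|^2$. The response is unique and continuous in the opponent's play. It is globally asymptotically stable when that play is held fixed.*

**Proof.** We first show that

$$\sum_{g\in G}q_G/\rho_g\le2(M+2)\quad\text{for every }G.\tag{4}$$

This is clear if $Z=|G|\le M+1$. Otherwise fix $g\in G$. For each other class $g'\in G$, form a partition $G'$ by keeping $g$ and $g'$ and grouping the remaining games according to a best reply.

Then $|G'|\le M+2\le Z$, and so $\bar V_{G'}\ge\bar V_G$. By Lemma 1,

$$1/(2q_{G'})\le D_{G'}\le D_G\le1/q_G.$$

A given $G'$ arises from at most $M+1$ choices of $g'$, and each $G'$ contains $g$. Thus $\rho_g\ge(Z-1)q_G/(2M+2)$. Since $Z/(Z-1)\le(M+2)/(M+1)$, inequality (4) follows.

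At a critical point the Hessian may be computed in any coordinates. Use $(q,z)$, which range over a relatively open polytope. In these coordinates $V$ is linear and $\sum\log p_{ga}=\sum\log z_{ga}-M_i\sum\log\rho_g$. Therefore

$$-\frac{W''(\Delta,\Delta)}\varepsilon=\lambda\sum_G\Big(\frac{\Delta q_G}{q_G}\Big)^2+\sum_{g,a}\Big(\frac{\Delta z_{ga}}{z_{ga}}\Big)^2-M_i\sum_g\Big(\frac{\Delta\rho_g}{\rho_g}\Big)^2.$$

Now $\Delta\rho_g/\rho_g$ is an average of the $\Delta q_G/q_G$ with weights $q_G/\rho_g$. By Jensen's inequality and (4), the subtracted term is at most $2M(M+2)\sum_G(\Delta q_G/q_G)^2$. Since $\lambda\ge2M(M+2)+2$, the bound follows.

So $W$ tends to $-\infty$ at the boundary and all its critical points are nondegenerate maxima. Every trajectory of the gradient flow converges to one of them. Their basins are open and disjoint and cover a connected set, so there is only one. Continuity follows from the implicit function theorem. ■

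**Proof of Proposition 1.** At a limit restpoint $V=V^*$, by Lemma 1. A random plan with marginals $\sigma_j$ earns the same gross payoff as the player does, and its net payoff is at most $V^*$. So its expected cost is at least hers.

Conversely, drawing $G$ and then one action for each class gives a random plan with these marginals and $|G_s|\le|G|$.

For $J=2$, the least possible value of $\Pr(s_1\ne s_2)$ is $\mathrm{TV}(\sigma_1,\sigma_2)$. ■

## B Appendix: Proof of Theorem 1

A function of a plan is *additive* if it is a sum of functions of single coordinates. We will use the bound

$$\operatorname{Leb}\{u:B_\sigma(u)\ne B_\tau(u)\}\le\sum_a|\theta_a(\sigma)-\theta_a(\tau)|\le4M\,\mathrm{TV}(\sigma,\tau),\tag{5}$$

which follows directly from the definition of $\theta_a$.

**Lemma 3.** *Let $q$ be a distribution on $\Omega=\prod_jS_j$, where $S_j\subseteq A_i$, with marginals $\sigma_j$. Suppose that $1/2\le q(s)\ell(s)\le1$ on $\Omega$ for an additive function $\ell$. Then the conclusion of Theorem 1(ii) holds.*

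**Proof.** Write $\ell(s)=\ell_0+\sum_j\ell_j(s_j)$ with $\min\ell_j=0$ for each $j\in\Gamma$. Then $\ell_0>0$.

Draw $s$ from $q$, and then draw $t$ from the exponential distribution with rate $\ell(s)$. The joint density is $q(s)\ell(s)e^{-t\ell(s)}$. Let $R_t=\bigotimes_jR_{tj}$, where $R_{tj}(a)\propto e^{-t\ell_j(a)}$ on $S_j$. The hypothesis gives

$$\tfrac12R_t(s)\le q(s\mid t)\le2R_t(s).\tag{6}$$

*Step 1: given $t$, the coordinates are nearly independent.* Let $\mathrm{KL}$ denote relative entropy, and put

$$c_j=E\ \mathrm{KL}\big(\text{law}(s_j\mid t,s_1,\dots,s_{j-1})\,\big\|\,R_{tj}\big).$$

The chain rule and (6) give $\sum_jc_j\le\log2$.

Apply the chain rule to the coordinates in $S$ alone. Conditioning on fewer coordinates lowers each expected term, by convexity. Hence

$$E\ \mathrm{KL}\Big(\text{law}((s_j)_{j\in S}\mid t)\,\Big\|\,\bigotimes_{j\in S}R_{tj}\Big)\le\sum_{j\in S}c_j.$$

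By the inequalities of Pinsker and Jensen, the expected total variation distance between these two laws is at most $\sum_{j\in S}\sqrt{c_j/2}$.

*Step 2: most factors are nearly uniform on a subset.* Let $h_j=E\sum_aR_{tj}(a)\,t\ell_j(a)$. Given $s$, the variable $t\ell(s)$ has mean one. So (6) implies $\sum_jh_j\le2$.

Let $C_j(t)=\{a\in S_j:t\ell_j(a)\le1\}$, which is nonempty. For all $x\ge0$,

$$|e^{-x}-\mathbf 1\{x\le1\}|\le e\,xe^{-x}.$$

Also, normalizing nonzero nonnegative vectors $v,v'$ gives distributions at total variation distance at most $\|v-v'\|_1/\|v\|_1$. Together these yield

$$E\ \mathrm{TV}\big(R_{tj},\operatorname{unif}C_j(t)\big)\le e\,h_j.$$

Put $b_j=eh_j+\sqrt{c_j/2}$. Combining the two steps,

$$\mathrm{TV}\Big(\text{law of }(s_j)_{j\in S},\ E\bigotimes_{j\in S}\operatorname{unif}C_j(t)\Big)\le\sum_{j\in S}b_j.\tag{7}$$

*Step 3: the marginals determine the subsets.* Let $u=1-F(t)$, where $F$ is the distribution function of $t$. It is continuous and strictly increasing on $(0,\infty)$. So $u$ is uniform, and each $C_j$ is a nondecreasing function of $u$.

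Fix $j$. Let $u_a$ be the point at which $a$ enters $C_j$, with $u_a=1$ if it never does. The marginal $\tau_j=E\operatorname{unif}C_j$ satisfies $\tau_{ja}=\int_{u_a}^1du/|C_j|$. Therefore

$$\theta_a(\tau_j)=\sum_{b:\,u_b<u_a}\int_{u_b}^{u_a}\frac{du}{|C_j|}=u_a .$$

Thus $C_j=B_{\tau_j}(u)$ for almost every $u$.

By (7) with $S=\{j\}$, $\mathrm{TV}(\sigma_j,\tau_j)\le b_j$. So (5) and (7) give the required bound with $d_j=(1+4M)b_j$. Finally,

$$\Big(\sum_jd_j^2\Big)^{1/2}\le(1+4M)\Big(2e+\sqrt{\tfrac12\log2}\Big)\le30M.\qquad■$$

**Proof of Theorem 1.** (i) At the limit restpoint let $U^*=\sum_jf_j\max_a\pi^i_j(a,\sigma^{-i}_j)$. Then $V=V^*\ge U^*-\Xi(M_i)$.

Take a partition $G$ in use, and choose any action in the support of $p_g$ for each $g\in G$. The resulting plan, charged the cost of $G$, earns $V^*$. A plan that omits an action earns at most $U^*-\xi<V^*$, by richness. So this plan uses every action, and $|G|\ge M_i$.

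It follows that its gross payoff is $U^*$ and that $|G|=M_i$. Hence the plan is a best reply in every game, and play is Nash. No class can mix, since changing the action of just one class would omit an action.

(ii) Let $\Omega=\prod_j\operatorname{supp}\sigma_j$. Each action $a$ is strictly dominant in some game. So every $s\in\Omega$ uses all actions, and $s$ can be recovered from $G_s$. By (i), $q$ is a distribution on $\Omega$ with marginals $\sigma_j$.

For $s\in\Omega$, action $a$ is a best reply in all games of the class $g=s^{-1}(a)$, and the only best reply in one of them. Thus $a$ is the unique maximizer of $u_g$, both at the limit and at the approximating restpoints for small $\varepsilon$. At those restpoints

$$\bar V_{G_s}=\sum_jf_j\pi^i_j(s_j,\sigma_j^{-i})-\Xi(M_i),$$

so $\ell^\varepsilon(s)=D_{G_s}$ is additive on $\Omega$. By Lemma 1, $1/2\le q^\varepsilon_{G_s}\ell^\varepsilon(s)\le1$.

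The upper bound shows that $\ell^\varepsilon$ stays bounded on the support of $q$, so its expectation under $q$ stays bounded. By additivity this equals its expectation under $\bigotimes_j\sigma_j$, which has full support on $\Omega$. Since $\ell^\varepsilon>0$, it stays bounded on all of $\Omega$. A subsequence converges to a function $\ell$ satisfying the hypothesis of Lemma 3. ■

## C Appendix: Instability

**Proof of Proposition 2.**

*Step 1: the Jacobian at a limit restpoint.* Take a rich environment and set $\varepsilon=0$. Hold all the $p_g$ at their limit values, and let each $q^i$ range over the distributions on $\Omega^i$. This set is invariant, because the classes of the partitions $G_s$ play pure actions and all other classes have $\rho_g=0$. Here we use that $q$ has full support on $\Omega$, as shown above.

On this set the dynamics are replicator dynamics on plans. All plans in $\Omega^i$ earn the same payoff at the restpoint. So, writing $e_a$ for unit vectors, the linearization is

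$$\Delta\dot q^1_s=q^1_s\sum_jf_j\,(e_{s_j}-\sigma^1_j)^\top P_j\,\Delta\sigma_j^2,$$

and similarly for player 2.

This map factors through $\Delta\sigma$. Exchanging the order of the two factors preserves nonzero eigenvalues and gives the block matrix

$$T_{hj}=f_j\,C_{hj}\,N(\gamma_j).$$

Here $C_{hj}$ is block diagonal, with blocks $\operatorname{Cov}_{q^i}(e_{s_h},e_{s_j})$ for $i=1,2$. Every nonzero eigenvalue of $T$ is therefore an eigenvalue of the full Jacobian.

*Step 2: many games.* Suppose the assertion about linear instability fails for every $\delta$. By compactness and continuity of eigenvalues, there is then a sequence of environments with the following properties:

- their distributions tend to $\mu$;
- $\max_jf_j\to0$ and $\xi\to0$;
- each has a limit restpoint whose Jacobian has no eigenvalue with positive real part.

These environments are eventually rich, because $m_a$ is Lipschitz and $\int m_a\,d\mu>0$. Let $T_n$ be the matrices from Step 1, and let $\eta_n=\sum_jf_j\delta_{(\gamma_j,\sigma_j)}$. Along a subsequence $\eta_n$ converges in $W_2$ to some $\eta$. The equilibrium graph is closed, so $\eta$ is a selection for $\mu$.

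Let $\tilde T_n$ be obtained from $T_n$ by replacing $C_{hj}$ with $k(\sigma_h,\sigma_j)$. For $h\ne j$, Theorem 1 bounds $\|C_{hj}-k(\sigma_h,\sigma_j)\|$ by a constant times $d_h+d_j$, where the $d_j$ are summed over the players. For $h=j$ the difference is bounded. In the Hilbert–Schmidt norm on $L^2(f)$ we obtain

$$\|T_n-\tilde T_n\|^2\le\text{const}\cdot\Big(\max_hf_h\sum_jf_j\|N(\gamma_j)\|^2+\max_jf_j\|N(\gamma_j)\|^2\Big).$$

The right side tends to zero, because convergence in $W_2$ makes $\|N\|^2$ uniformly integrable. The norms of $T_n$ and $\tilde T_n$ are bounded.

For $r\ge2$,

$$\operatorname{tr}\tilde T_n^r=\int\operatorname{tr}\big[k(\sigma_1,\sigma_2)N(\gamma_2)\cdots k(\sigma_r,\sigma_1)N(\gamma_1)\big]\,d\eta_n^{\otimes r}.$$

The kernel $k$ is bounded, and it is continuous by (5). Hence $\operatorname{tr}T_n^r\to\operatorname{tr}T_\eta^r$ for every $r\ge2$.

We now use the following facts (Simon, 2005, Chapter 9). If a Hilbert–Schmidt operator $T$ has eigenvalues $\omega$, then $\prod_\omega(1-z\omega)e^{z\omega}$ is entire and bounded in modulus by $\exp(|z|^2\|T\|^2/2)$. Near zero it equals $\exp(-\sum_{r\ge2}z^r\operatorname{tr}(T^r)/r)$.

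By Montel's theorem, these functions for $T_n$ converge locally uniformly to the one for $T_\eta$. By Hurwitz's theorem, $T_n$ eventually has an eigenvalue with positive real part. This contradicts Step 1.

*Step 3: non-convergence.* Fix $\varepsilon$ such that all restpoints are linearly unstable. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), each has a neighborhood in which the points whose orbits never leave lie on a submanifold of positive codimension. Finitely many such neighborhoods cover the restpoints. Taking preimages at integer times shows that the initial states with convergent trajectories form a null set.

If play converges, each player's state follows an asymptotically autonomous system. By Lemma 2 the limiting system has a globally asymptotically stable point, so the state converges as well (Benaïm, 1999). Thus play converges only from a null set. The example is treated below. ■

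**Selections with finite support.** Let $\eta$ have finite support. Let $\Theta^i\subset(0,1)$ be a finite set containing all jump points of the step functions $\nu_{\sigma^i}$ that occur. Write $v_\theta(\sigma^i)$ for the jump at $\theta$. Then

$$k^i(\sigma,\tau)=\sum_{\theta,\theta'\in\Theta^i}K^i_{\theta\theta'}\,v_\theta(\sigma^i)\,v_{\theta'}(\tau^i)^\top,\qquad K^i_{\theta\theta'}=\min\{\theta,\theta'\}-\theta\theta'.$$

The matrix $K^i$ is the covariance matrix of the indicators $\mathbf 1\{u\ge\theta\}$, so it is positive definite. Let $K=K^1\oplus K^2$.

For an atom $y=(\gamma,\sigma)$ of weight $w_y$, let $E_y$ be the block diagonal matrix whose columns are its jumps, and let $N_y=E_y^\top N(\gamma)E_y$. Exchanging factors again, the nonzero eigenvalues of $T_\eta$ are those of

$$K\sum_yw_yN_y.\tag{8}$$

Suppose both players mix over the first two actions only, with probabilities $x^1,x^2\ne1/2$ on the first. Then player $i$ has a single jump, at $|2x^i-1|$. On these two coordinates

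$$N_y=\pm\frac14\begin{pmatrix}0&a\\b&0\end{pmatrix},\tag{9}$$

where $(a,b)$ are the stakes and the sign is that of $(2x^1-1)(2x^2-1)$.

In the example the selection is unique, both jump points are $1/3$, and the stakes are $(6,-3)$ and $(-3,6)$. So (8) equals $\frac29\cdot\frac{3w}8\begin{pmatrix}0&1\\1&0\end{pmatrix}$, which has the eigenvalue $w/12$.

**Proof of Theorems 2 and 4(ii).** Openness is immediate from the definition. For density we construct, near any distribution, one that satisfies the hypotheses of Proposition 2.

*Step 1: a generic base.* Approximate the given distribution by a distribution $\mu_0$ on finitely many regular games. Include, with small weight, a game in which $a$ is strictly dominant for each action $a$ of either player.

We claim that a further small perturbation achieves the following for each player. Within each equilibrium her positive probabilities are distinct, and all her jump points, across all equilibria of all these games, are distinct.

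In $\mathcal K(\mathcal S)$ this is clear. A regular 2×2 game has at most one mixed equilibrium, and bonuses for own actions move it freely. Such bonuses also produce regularity and dominance.

For general games, divide row $a$ of $Q$ by $r_a$, with $r$ close to $(1,\dots,1)$ and chosen separately for each game. This replaces each equilibrium strategy $x$ of player 1 by the strategy proportional to $(r_ax_a)_a$, and leaves those of player 2 unchanged. For generic $r$ there are no ties. Locally each jump point is then a ratio

$$\frac{\sum_{b\text{ ranked above }a}(r_bx_b-r_ax_a)}{\sum_br_bx_b}.$$

The numerator has coefficients of both signs, so the ratio is not constant. Two such ratios coincide as functions of $r$ only if they have the same $x$ and the same $a$. In a regular game $x$ determines the equilibrium. So the jump points are distinct for generic $r$. Rescaling the columns of $P$ does the same for player 2.

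Let $Y$ be the set of pairs consisting of a base game and one of its mixed equilibria, and let $n=|Y|$. For $y\in Y$, each player's jumps form a basis of the sum-zero vectors on her support. By regularity, the matrices $N_y$ are therefore invertible blocks on pairwise disjoint sets of coordinates. Pure equilibria have no jumps and contribute nothing to (8).

*Step 2: pairs of conflicts.* Take two conflicts $(a,b)$ and $(a',b')$ with $a/b\ne a'/b'$. For Theorem 4(ii), take them from $\mathcal S$.

A 2×2 game whose stakes are a given conflict can be given any interior profile as its unique equilibrium, by choosing bonuses. Any further actions are made strictly dominated.

Choose a new jump point for each player. Build two games, with stakes $(a,b)$ and $(a',b')$, whose equilibria both have these jump points. Choose the signs in (9) so that the upper right entry is positive for the first game and negative for the second. With weights $w,w'$, the pair contributes the block

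$$\frac14\begin{pmatrix}0&w|a|-w'|a'|\\w'|b'|-w|b|&0\end{pmatrix}.$$

Choose $w/w'$ strictly between $|a'/a|$ and $|b'/b|$, with $w+w'=1$. Then the two off-diagonal entries have a positive product.

Repeat this $n+1$ times, always with new jump points. This gives distributions $\mu_1,\dots,\mu_{n+1}$ with blocks $N_1,\dots,N_{n+1}$. For small $t>0$ let $\mu^t$ be the normalization of

$$\mu_0+t\mu_1+t^2\mu_2+\dots+t^{n+1}\mu_{n+1}.$$

Up to a positive factor, the matrix (8) of any selection for $\mu^t$ is $K\bigoplus_\alpha w_\alpha N_\alpha$, where $\alpha$ ranges over $Y\cup\{1,\dots,n+1\}$. Here $w_m=t^m$ for $m=1,\dots,n+1$. Only the weights $w_y\ge0$, $y\in Y$, depend on the selection.

*Step 3: no selection stabilizes all the pairs.* Suppose that along a sequence $t\to0$ there are weights for which this matrix has no eigenvalue with positive real part. Pass to a subsequence along which every ratio $w_y/t^m$ converges in $[0,\infty]$.

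For each $y$, at most one $m$ gives a finite positive limit. There are $n+1$ values of $m$, so for one of them no $y$ does. Fix this $m$ and divide all weights by $t^m$. Block $m$ now has weight one, and every other weight tends to zero or to infinity.

Let $I$ be the set of coordinates whose weights stay bounded. The eigenvalues are the roots of

$$\det\Big(zK^{-1}-\bigoplus_\alpha w_\alpha N_\alpha\Big).$$

Divide the rows of each block with $w_\alpha\to\infty$ by $w_\alpha$. These blocks are invertible, so the resulting polynomial converges to a nonzero multiple of

$$\det\big(z\,(K^{-1})_{II}-(N_m\oplus0)\big).$$

The matrix $K'=((K^{-1})_{II})^{-1}$ is positive definite and block diagonal across players. So its restriction to the two coordinates of block $m$ is $\operatorname{diag}(\kappa_1,\kappa_2)$, with $\kappa_1,\kappa_2>0$.

The nonzero roots of the limit polynomial are the eigenvalues of $\operatorname{diag}(\kappa_1,\kappa_2)N_m$. By Step 2 one of them is real and positive. Hurwitz's theorem gives a contradiction.

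Thus Proposition 2 applies to $\mu^t$ for all small $t$, and $\mu^t\to\mu_0$. ■

## D Appendix: Remaining Proofs

**Proof of Theorem 3.** *Existence.* By Lemma 2, responses define a continuous map from profiles of play to profiles of play. By Lemma 1, the gross payoff of a response is within $\xi+\lambda\varepsilon L$ of the largest possible gross payoff $U^*$. So for small $\xi$ and $\varepsilon$ the graph of this map lies in any given neighborhood of the graph of the product of the $J$ best reply correspondences.

A regular equilibrium has fixed point index $\pm1$. The index is multiplicative over products and is preserved by sufficiently close continuous approximations (McLennan, 2018). Hence the map has a fixed point as close to $\hat\sigma$ as we wish. It corresponds to a restpoint.

*Strict equilibria.* Near $\hat\sigma$, a plan that deviates from a strict equilibrium earns a gross payoff of at most $U^*-\beta$, for some fixed $\beta>0$. Take $\xi<\beta/2$. As $V^*\ge U^*-\xi$, the net payoff of such a plan is at most $V^*-\beta/2$. By Lemma 1, deviations therefore have probability at most $2\lambda\varepsilon L/\beta$.

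Since $\sigma_{ja}=\sum_{g\ni j}z_{ga}$, every tangent vector satisfies $|\Delta\sigma_{ja}|\le\sigma_{ja}\|\Delta\|$. The coordinates of $\Delta\sigma_j$ sum to zero. So $|\Delta\sigma^i_j|=O(\varepsilon)\|\Delta^i\|$ whenever $\hat\sigma_j$ is strict.

*Stability.* Let $H^i$ be the operators of Appendix A at the restpoint, and put

$$\Lambda=\tfrac12\Delta^1\cdot(H^1)^{-1}\Delta^1+\tfrac c2\,\Delta^2\cdot(H^2)^{-1}\Delta^2.$$

Along the linearized dynamics,

$$\dot\Lambda=(W^1)''(\Delta^1,\Delta^1)+c\,(W^2)''(\Delta^2,\Delta^2)+\sum_jf_j\,(\Delta\sigma^1_j)^\top(P_j+cQ_j)\,\Delta\sigma_j^2.$$

A game that is zero-sum at rate $c$ contributes nothing to the sum. A game with a strict equilibrium contributes $O(\varepsilon^2)\|\Delta^1\|\|\Delta^2\|$. By Lemma 2, the first two terms total at most $-\varepsilon(\|\Delta^1\|^2+c\|\Delta^2\|^2)$.

So $\dot\Lambda$ is negative definite for small $\varepsilon$, and all eigenvalues of the Jacobian have negative real part. ■

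**Proof of Theorem 4(i).** A regular 2×2 game has either a strict equilibrium, or a completely mixed equilibrium and stakes with $ab<0$. In the second case it is zero-sum at rate $c=-a/b$. This rate is common by hypothesis, so Theorem 3 applies. ■

**Proof of Proposition 3.** At a restpoint of (3),

$$1/q_s=(V+\varepsilon M_i^J-V_s)/\varepsilon .$$

Positivity gives $V\ge\max_sV_s-\varepsilon M_i^J$, so limit play is Nash. The right side is additive in $s$. The last paragraph of the proof of Theorem 1 therefore applies with $\ell^\varepsilon(s)=1/q^\varepsilon_s$, and gives Theorem 1(ii).

For $\varepsilon=0$ the distributions on $\Omega^1$ and $\Omega^2$ form an invariant face, with the linearization computed in Appendix C. Against fixed play, (3) is a gradient flow of the strictly concave function $V+\varepsilon\sum_s\log q_s$. This fact replaces Lemma 2, and the proofs of Proposition 2 and Theorem 2 then apply unchanged. ■
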